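\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Low-Rate Energy Limits of Reservoir-Based\\ Molecular Communication with Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular transmitter made of two reservoirs can be prepared for $kT$ joules per nat when its molecules are handed directly to the receiver. We determine what happens when they must diffuse. The model has ideal two-species mixtures, Poisson release at constant flux, independent propagation with one law for both species, and perfect detection of arrivals. As the rate $R$ tends to zero, the least energy per nat tends to $kT/p$, where $p$ is the arrival probability. For Brownian motion without drift, the relative excess over this limit has order $R^{1/3}$. With drift along a line, it has order $R^{2/3}$ if the number of reservoirs is unrestricted, and $R^{1/2}$ for any fixed number of two or more. We find the exact constants for an unrestricted number of reservoirs, and for two reservoirs with drift.
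\end{abstract}

\section{Introduction}

A molecular communication system writes its message in the composition of a fluid and lets the molecules find their own way to the receiver \cite{Farsad16}. Diffusion needs no power supply, but the concentration differences that carry the message cost free energy, and diffusion destroys those differences in transit.

Eckford, Kuznets-Speck, Hinczewski, and Thomas \cite{Eckford18} calculated the cost for their minimal molecular communication (MMC) channel, in which each molecule is taken from one of two dilute reservoirs and given directly to a detector. Their theorem says that the least free energy per nat is the Landauer energy $kT$ \cite{Landauer61}. They left open whether diffusion raises this cost.

Later work attached the same transmitter to a diffusion channel and evaluated bit error rates for particular detectors and ways of filling the reservoirs \cite{Jing24,Jing25}. Bryant and Machta \cite{Bryant23} calculated a cost per bit for diffusive signaling at a given frequency, using a different transmitter and assuming weak signals and linear response. General relations between information transmission and work or entropy production appear in \cite{Hsieh22,Freitas26}. To our knowledge, the least cost of the reservoir transmitter over all codes, at a given rate through a diffusive medium, has not been determined.

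Our main result (Theorem \ref{thm:Main}) gives this cost at low rates, for a continuous-time version of the MMC channel with Poisson release and no assumption of diluteness. If a molecule arrives with probability $p$, the limiting cost is $kT/p$ per nat for every delay distribution. Thus delay and reordering alone leave the Landauer limit unchanged. They do govern how fast it is approached as the rate $R$ decreases. For example, for Brownian motion without drift over a distance $l_0$, with diffusion coefficient $D_0$ and an unrestricted number of reservoirs, the least energy per nat is
\begin{equation}
	\frac{kT}{p}\left[1+\Big(\frac34+o(1)\Big)\Big(\frac{12\pi l_0^2R}{D_0}\Big)^{1/3}\right].
\end{equation}
The lower bounds apply to all codes, with no weak-signal or Gaussian approximation.

Several ideas come from earlier work. Expanding the energy per nat about zero rate follows Verd\'u \cite{Verdu90,Verdu02}, and second-order expansions of mutual information for weak inputs are treated in \cite{Prelov04}. The optimal spectrum is a limiting form of Shannon's water-filling \cite{Shannon49}. Filtered Poisson models of diffusion are standard \cite{Aminian15}. The correlation function of a two-valued signal obeys classical constraints \cite{McMillan55}, and constraints of this kind were used to bound the capacity of filtered Gaussian channels in \cite{Shamai89}.

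\section{Physical Model and Concepts}

\subsection{Free energy of the reservoirs}

We work with ideal mixtures of two species, called solute and solvent as in \cite{Eckford18}. They may also be two signaling species in an inert carrier, as in \cite{Jing24}. Logarithms are natural, $\mathscr{H}$ is the binary entropy function, and
\begin{align}
	d(a\|z)&=a\log\frac az+(1-a)\log\frac{1-a}{1-z}\nonumber\\
	&=\int_z^a\frac{a-v}{v(1-v)}\,dv . \label{eqn:Divergence}
\end{align}

A stock solution has solute mole fraction $c\in(0,1)$. Part of it is separated into $K$ reservoirs of sizes $n_j$ and mole fractions $c_j\in[0,1]$, with $\sum_jn_j(c_j-c)=0$. The mixing free energy of reservoir $j$ is $-kTn_j\mathscr{H}(c_j)$, where $k$ is Boltzmann's constant and $T$ is the temperature. The separation therefore costs
\begin{equation}
	\label{eqn:G}
	G=kT\sum_{j=1}^K n_j\,d(c_j\|c).
\end{equation}
The free energy in \cite{Eckford18} is the dilute limit of (\ref{eqn:G}) with $K=2$. As in that paper, $G$ is the only cost that we count.

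\subsection{Diffusion}
\label{sec:Diffusion}

\begin{ass}
	\label{ass:Transport}
	Molecules travel independently, with the same law for both species. Each reaches the receiver with probability $p\in(0,1]$, and if it does, its delay is a finite random variable $\tau\ge0$.
\end{ass}

Let $\Delta=\tau-\tau'$ be the difference of two independent delays. The results depend on the delay through
\begin{equation}
	\Psi(\omega)=1-|\E e^{i\omega\tau}|^2=\E(1-\cos\omega\Delta)
\end{equation}
and $m=\E|\Delta|$. We say that the delay has {\em index} $(\alpha,b)$, where $0<\alpha\le2$ and $b>0$, if
\begin{equation}
	\Psi(\omega)\sim b|\omega|^\alpha\quad\text{as }\omega\to0 .
\end{equation}
Here $\sim$ means that the ratio tends to one. The standard examples, in which $\tau$ has a density, are as follows.
\begin{itemize}
	\item {\em No drift.} On a line, with an absorbing receiver at distance $l_0$, we have $p=1$ and $\E e^{-s\tau}=e^{-\sqrt{t_0s}}$, where $t_0=l_0^2/D_0$. For an absorbing sphere of radius $r_0$ in three dimensions, with its surface at distance $l_0$, the delay is the same and $p=r_0/(r_0+l_0)$ \cite{Yilmaz14}. In both cases $\Psi(\omega)=1-e^{-\sqrt{2t_0|\omega|}}$, so the index is $(1/2,\sqrt{2t_0})$.
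	\item {\em Drift.} On a line with velocity $v_0>0$ toward the receiver, $p=1$ and $\tau$ is inverse Gaussian with variance $\sigma_\tau^2=2D_0l_0/v_0^3$ \cite{Srinivas12}. The index is $(2,\sigma_\tau^2)$, and $m<\infty$.
\end{itemize}

\section{Communication model}

\subsection{Diffusive MMC channel}

The {\em diffusive MMC channel} consists of the medium in Assumption \ref{ass:Transport} and the following terminals.
\begin{itemize}
	\item {\em Transmitter:} An outlet drains fluid at a constant rate, releasing molecules at the times of a Poisson process of rate $\nu>0$. A molecule released at time $s$ is solute with probability $x(s)$, independently of the others. At each time in $[0,t]$ the message determines a reservoir $j$ to feed the outlet, so that $x(s)=c_j$. Reservoir $j$ can be used for at most $n_j/\nu$ seconds in total, and keeps its composition as it drains. Outside $[0,t]$ the outlet is fed by the stock solution at no cost, so $x(s)=c$.
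	\item {\em Receiver:} The receiver records the time and species of every arrival, for all time. We call this record $Y$.
\end{itemize}

A code consists of the reservoirs, a measurable codeword $x$ for each message, and a decoder. For $R>0$, let $E_K(R)$ be the infimum of the numbers $E$ for which there is a sequence of codes with at most $K$ reservoirs, $t\to\infty$, at least $e^{Rt}$ equally likely messages, error probability tending to zero, and $G\le ERt$. The value $K=\infty$ allows any finite number of reservoirs. Define the {\em relative excess} $\eps_K(R)$ by
\begin{equation}
	E_K(R)=\frac{kT}{p}\big(1+\eps_K(R)\big).
\end{equation}

Put $\lambda=p\nu$. By the marking and mapping theorems \cite{Last17}, the arrival times $s_i$ form a Poisson process of rate $\lambda$. Given these times and the codeword, the solute indicators $Z_i$ are independent with means $y(s_i)$, where
\begin{equation}
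	y(s)=\E_\tau\, x(s-\tau).
\end{equation}

For a constant delay, this model gives $\eps_2(R)=0$ for all $R<\lambda\mathscr{H}(c)$, which at $p=1$ is the conclusion of \cite{Eckford18}. Indeed, take two reservoirs for which the average of $d(c_j\|c)$ is a number $I_0$ slightly above $R/\lambda$, and use constant-composition codes with slots of length $h$. The slots are memoryless and each carries at least $\lambda he^{-\lambda h}I_0$ nats. Letting $h\to0$ and $I_0\to R/\lambda$ gives $\eps_2(R)\le0$, and the reverse inequality is proved next.

\subsection{Information and its two losses}

Define
\begin{equation}
	\Gamma(x)=\lambda\int d(x(s)\|c)\,ds .
\end{equation}
Every codeword satisfies $\Gamma(x)\le pG/kT$. Let $Q$ be the law of $Y$ when $x\equiv c$. Given a codeword, the relative entropy of the law of $Y$ from $Q$ is $\Gamma(y)$. The mutual information between the message and $Y$ is therefore
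\begin{equation}
	\label{eqn:Balance}
	I=\E\Gamma(x)-J-D,
\end{equation}
where
\begin{equation}
	J=\E[\Gamma(x)-\Gamma(y)],\qquad D=D(P_Y\|Q).
\end{equation}
The term $J$ is the free energy lost by mixing in transit, in units of $kT$. The term $D$ measures structure that reaches the receiver but does not distinguish the messages. Both are nonnegative, the first because
\begin{equation}
	\label{eqn:Jensen}
	\Gamma(x)-\Gamma(y)=\lambda\int\E_\tau\, d\big(x(s-\tau)\|y(s)\big)\,ds .
\end{equation}
Hence $I\le pG/kT$, and Fano's inequality gives
\begin{equation}
	\label{eqn:FirstOrder}
	\eps_K(R)\ge0 .
\end{equation}

To estimate the losses, put $\sigma^2=c(1-c)$ and
\begin{equation}
	u=\frac{\sqrt\lambda}{\sigma}(x-c),\quad
	w=\frac{\sqrt\lambda}{\sigma}(y-c),\quad
	\zeta_i=\frac{Z_i-c}{\sigma}.
\end{equation}
The Pinsker and chi-squared bounds give
\begin{equation}
	\label{eqn:Quadratic}
	2\sigma^2u^2\le\lambda\, d(x\|c)\le u^2 .
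\end{equation}
Where $|x-c|\le\eta$ with $\eta$ small, (\ref{eqn:Divergence}) gives
\begin{equation}
	\label{eqn:Local}
	\lambda\, d(x\|c)=(1+O(\eta))\,u^2/2 .
\end{equation}
Write $\|\cdot\|$ for the $L^2$ norm and $\hat u(\omega)=\int u(s)e^{-i\omega s}ds$, and define
\begin{align}
	\W(u)&=\frac12\int\mathrm{Var}_\tau\big(u(s-\tau)\big)\,ds\nonumber\\
	&=\frac14\E_\Delta\|u-u(\cdot+\Delta)\|^2
	=\frac1{4\pi}\int\Psi|\hat u|^2 . \label{eqn:W}
\end{align}

For $0<\eta\le1$, let $\psi$ clip its argument to $[c-\eta,c+\eta]$, and let $u_\eta=\sqrt\lambda(\psi(x)-c)/\sigma$. In particular, $u_1=u$. On the clipping interval $v(1-v)\le\sigma^2+\eta$, so (\ref{eqn:Divergence}) yields
\[
	d(a\|z)\ge\frac{(\psi(a)-\psi(z))^2}{2(\sigma^2+\eta)} .
\]
A mean squared deviation from any constant is at least the variance. Thus (\ref{eqn:Jensen}) gives, for every codeword,
\begin{equation}
	\label{eqn:JLower}
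	\Gamma(x)-\Gamma(y)\ge\frac{\sigma^2}{\sigma^2+\eta}\,\W(u_\eta).
\end{equation}
In the other direction, if $|x-c|\le\eta<\sigma^2$ everywhere, then
\begin{equation}
	\label{eqn:JUpper}
	\Gamma(x)-\Gamma(y)\le\frac{\sigma^2}{\sigma^2-\eta}\,\W(u).
\end{equation}

\section{Energy per unit information}

From here on, $c$, $\nu$, $p$, and the delay law are fixed while $R\to0$. We will use the truncation inequality: if a finite symmetric measure $\mu$ has Fourier transform $r$, then for $a>0$,
\begin{equation}
	\label{eqn:Truncation}
	\mu\{|\xi|>2/a\}\le\frac1a\int_{-a}^a\big(r(0)-r(h)\big)\,dh .
\end{equation}

\subsection{Free energy sufficient for a given rate}

Suppose that the signal varies on a time scale $L$, so that it carries $\theta=RL$ nats in that time. Increasing $L$ reduces $J$ but increases $D$. The following lemma, proved in Appendix \ref{app:Coding}, quantifies this.

\begin{lemma}
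	\label{lem:Coding}
	Fix $N\ge1$ and a random function $U$ that vanishes outside $[0,N)$, is bounded by a constant, has the same law as $-U$, and satisfies $\E\|U\|^2=N$. Suppose that $K=\infty$, or that the values of $U$ on $[0,N)$ lie in a fixed set of size $K$. If $L\to\infty$ and $\theta=RL\to0$, then
	\begin{equation}
		\eps_K(R)\le(1+o(1))(A+2B+\theta C),
	\end{equation}
	where
	\begin{align*}
		A&=\frac1{2N}\E\|U-U(\cdot+\Delta/L)\|^2,\\
		B&=\frac1N\E\int_N^\infty\big(\E_\tau U(h-\tau/L)\big)^2dh,\\
		C&=\frac1N\iint\big(\E\, U(h)U(h')\big)^2dh\,dh' .
	\end{align*}
\end{lemma}

{\em Two reservoirs.} On $[0,N)$ take $U(h)=S_{\lfloor h+\Phi\rfloor}$, where the $S_j$ are independent fair signs and $\Phi$ is independent and uniform on $[0,1)$. The covariance on $[0,N)^2$ is $(1-|h-h'|)_+$. Hence $C\le2/3$, and
\begin{align*}
	\E\|U-U(\cdot+h)\|^2&=2N-2(N-|h|)(1-|h|)_+\\
	&\le2(N+1)\min(|h|,1).
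\end{align*}
Also $NB\le\int_0^\infty\Pr(v<\tau/L\le v+N)\,dv=\E\min(\tau/L,N)$. Lemma \ref{lem:Coding} now gives
\begin{align}
	\eps_2(R)\le(1+o(1))\Big[&\Big(1+\frac1N\Big)\E\min\Big(\frac{|\Delta|}L,1\Big)\nonumber\\
	&+2\E\min\Big(\frac{\tau}{NL},1\Big)+\frac23RL\Big]. \label{eqn:TwoLevel}
\end{align}

If $0<m<\infty$, then $\E\tau<\infty$ by Fubini's theorem. Taking $L=\sqrt{3m/(2R)}$, and then $N$ arbitrarily large, we obtain
\begin{equation}
	\label{eqn:UpperMean}
	\eps_2(R)\le(1+o(1))\sqrt{8mR/3}.
\end{equation}

Suppose instead that the delay has index $(\alpha,b)$ with $\alpha<1$. The function $(1-|h|)_+$ is the Fourier transform of the probability density $(1-\cos\xi)/(\pi\xi^2)$. By dominated convergence,
\[
	\E\min\Big(\frac{|\Delta|}L,1\Big)=\int\Psi\Big(\frac\xi L\Big)\frac{1-\cos\xi}{\pi\xi^2}\,d\xi\sim\frac{\kappa_\alpha b}{L^\alpha},
\]
where
\begin{equation}
	\kappa_\alpha=\frac2\pi\int_0^\infty\frac{1-\cos\xi}{\xi^{2-\alpha}}\,d\xi,\qquad\kappa_{1/2}=\sqrt{8/\pi}.
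\end{equation}
Let $\tau_0$ be a median of $\tau$. Conditioning on $\tau'\le\tau_0$ shows that $\E\min(\tau/L,1)\le2\E\min(|\Delta|/L,1)+\tau_0/L$. The middle term of (\ref{eqn:TwoLevel}) is therefore $O((NL)^{-\alpha})$. Taking $L^{\alpha+1}=3\alpha\kappa_\alpha b/(2R)$, and then $N$ arbitrarily large, gives
\begin{equation}
	\label{eqn:UpperHeavy}
	\eps_2(R)\le(1+o(1))(\alpha+1)(\kappa_\alpha b)^{\frac1{\alpha+1}}\Big(\frac{2R}{3\alpha}\Big)^{\frac\alpha{\alpha+1}} .
\end{equation}

{\em Many reservoirs.} Let the delay have any index $(\alpha,b)$. For a probability density $\rho$, put
\begin{equation}
	\mathcal{F}(\rho)=\int\big(b|\xi|^\alpha\rho(\xi)+2\pi\rho(\xi)^2\big)\,d\xi .
\end{equation}
The function
\[
	\rho_*(\xi)=\frac{(z_*-b|\xi|^\alpha)_+}{4\pi},\quad
	z_*=b^{\frac1{\alpha+1}}\Big(\frac{2\pi(\alpha+1)}\alpha\Big)^{\frac\alpha{\alpha+1}},
\]
integrates to one, and at each $\xi$ it minimizes $(b|\xi|^\alpha-z_*)\rho+2\pi\rho^2$ over $\rho\ge0$. Consequently
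\begin{equation}
	\label{eqn:WaterFilling}
	\min_\rho\mathcal{F}(\rho)=\mathcal{F}(\rho_*)=z_*-2\pi\!\int\!\rho_*^2=\frac{\alpha+1}{2\alpha+1}z_* .
\end{equation}

Take $L=R^{-1/(\alpha+1)}$, so that $\theta=L^{-\alpha}$, and
\[
	U(h)=\sqrt2\,\chi(h/N)\cos(\Xi h+\Phi).
\]
Here $\Xi$ has density $\rho_*$, the phase $\Phi$ is independent and uniform on $[0,2\pi)$, and $\chi$ is smooth with $\int\chi^2=1$ and support in $[0,1-\gamma]$ for some $\gamma>0$. We bound $C$, $A$, and $B$ in turn.

The covariance of $U$ is $\chi(h/N)\chi(h'/N)\hat\rho_*(h-h')$. By Cauchy--Schwarz and Plancherel, $C\le2\pi\int\rho_*^2\int\chi^4$.

Next, $\E|\hat U|^2/(2\pi N)$ is the density of $\Xi+\Xi'/N$, where $\Xi'$ is independent of $\Xi$ and has the rapidly decreasing density $|\hat\chi|^2/(2\pi)$. By (\ref{eqn:W}) and dominated convergence,
\[
	A=\E\Psi\Big(\frac{\Xi+\Xi'/N}L\Big)\sim\theta\, b\,\E|\Xi+\Xi'/N|^\alpha .
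\]

Finally, only delays of at least $\gamma NL$ contribute to $B$, so Minkowski's inequality gives $B\le\Pr(\tau\ge\gamma NL)^2$. By (\ref{eqn:Truncation}), $\Pr(\tau>s+\tau_0)\le2\Pr(|\Delta|>s)=O(s^{-\alpha})$. Thus $B=O(\theta^2)$.

Applying Lemma \ref{lem:Coding}, and then letting $N\to\infty$ and $\int\chi^4\to1$, we obtain
\begin{equation}
	\label{eqn:UpperMany}
	\eps_\infty(R)\le(1+o(1))\,\mathcal{F}(\rho_*)\,R^{\alpha/(\alpha+1)} .
\end{equation}

\subsection{Minimum energy per nat}

Our main result shows that no code improves on (\ref{eqn:UpperMany}), and that no two-reservoir code improves on (\ref{eqn:UpperMean}), when the delay has a density.

\begin{theorem}
	\label{thm:Main}
	For the diffusive MMC channel with fixed $c$, $\nu$, $p$, and delay law, the following hold as $R\to0$.

	(a) For $2\le K\le\infty$, we have $E_K(R)\to kT/p$. Moreover, $E_K(R)\ge kT/p$ at every rate.

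	(b) If the delay has a density and index $(\alpha,b)$, then
	\begin{equation}
		\eps_\infty(R)\sim\frac{\alpha+1}{2\alpha+1}\,b^{\frac1{\alpha+1}}\Big(\frac{2\pi(\alpha+1)R}{\alpha}\Big)^{\frac\alpha{\alpha+1}} .
	\end{equation}
	If also $\alpha<1$, then $\eps_K(R)$ has the same order for every $K\ge2$, and is at most the right side of (\ref{eqn:UpperHeavy}).

	(c) If the delay has a density and $m<\infty$, then
	\begin{equation}
		\eps_2(R)\sim\sqrt{8mR/3},
	\end{equation}
	and for each fixed finite $K\ge2$,
	\begin{equation}
		(1-o(1))\sqrt{\frac{8mR}{3(K-1)}}\le\eps_K(R)\le\eps_2(R).
	\end{equation}
\end{theorem}

\begin{IEEEproof}
The excess is nonincreasing in $K$. Part (a) follows from (\ref{eqn:FirstOrder}) and from (\ref{eqn:TwoLevel}) with $L=R^{-1/2}$. The upper bounds in (b) and (c) were derived above, so it remains to prove the lower bounds.

Put $L=R^{-1/(\alpha+1)}$ and $K=\infty$ for (b), and $L=R^{-1/2}$ for (c). Let $\theta=RL$. Take a sequence $R\to0$ along which $\eps_K(R)/\theta$ tends to its lower limit $e_0$, which is finite. For each $R$, use Fano's inequality to choose a code so long and so nearly optimal that $L/(Rt)\le\theta$ and
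\[
	(1-\theta^2)Rt\le I\le\E\Gamma(x)\le(1+\eps_K(R)+\theta^2)Rt .
\]
By (\ref{eqn:Balance}),
\begin{equation}
	\label{eqn:Budget}
	\frac{\E\Gamma(x)}{Rt}\to1,\qquad\limsup\frac{J+D}{\theta Rt}\le e_0 .
\end{equation}
Define the rescaled spectrum of the code, and its Fourier transform, by
\[
	\mu_R(d\xi)=\frac{\E|\hat u(\xi/L)|^2}{4\pi LRt}\,d\xi,\quad
	r_R(h)=\frac{\E\langle u,u(\cdot+hL)\rangle}{2Rt}.
\]
The masses $r_R(0)$ are bounded, by (\ref{eqn:Quadratic}). Also, (\ref{eqn:JLower}) with $\eta=1$ gives
\begin{equation}
	\label{eqn:Crude}
	\frac{\E\W(u)}{\theta Rt}=\frac1\theta\int\Psi(\xi/L)\,\mu_R(d\xi)=O(1).
\end{equation}

We check below that the measures $\mu_R$ are tight. We may then pass to a subsequence on which $J/(\theta Rt)\to j_0$ and $\mu_R$ converges weakly to a measure $\mu$, with Fourier transform $r$. Appendix \ref{app:Converse} shows that on such a subsequence, for each $\eta\in(0,1]$,
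\begin{equation}
	\label{eqn:Weak}
	\E\|u-u_\eta\|^2=o(Rt),\qquad r(0)=1,
\end{equation}
and that
\begin{equation}
	\label{eqn:DLower}
	\liminf\frac D{\theta Rt}\ge\int r(h)^2dh .
\end{equation}
In words, (\ref{eqn:Weak}) says that an efficient code must put almost all of its energy into small concentration differences. By Cauchy--Schwarz and Plancherel, it implies that $\mu$ and $r$ are unchanged when $u$ is replaced by $u_\eta$. From (\ref{eqn:Budget}) and (\ref{eqn:DLower}),
\begin{equation}
	\label{eqn:Sum}
	e_0\ge j_0+\int r^2 .
\end{equation}

First consider (b), where $\theta=L^{-\alpha}$. Since $\tau$ has a density, $\Psi$ is continuous, positive away from zero, and tends to one at infinity. Hence $\Psi(\omega)\ge b'\min(|\omega|^\alpha,1)$ for some $b'>0$. Then (\ref{eqn:Crude}) bounds $\int\min(|\xi|^\alpha,L^\alpha)\,d\mu_R$, which proves tightness.

Now $L^\alpha\Psi(\xi/L)\to b|\xi|^\alpha$ uniformly on bounded sets. Using (\ref{eqn:JLower}) and the weak convergence of the spectrum of $u_\eta$, and then letting $\eta\to0$, we get $j_0\ge b\int|\xi|^\alpha d\mu$. By (\ref{eqn:Sum}), $r\in L^2$. Thus the probability measure $\mu$ has a density $\rho$, with $\int r^2=2\pi\int\rho^2$. It follows that $e_0\ge\mathcal{F}(\rho)$, and (\ref{eqn:WaterFilling}) proves (b).

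Next consider (c), where $\theta=1/L$. Fix $m'\in(0,m)$. Appendix \ref{app:Levels} shows that every input with at most $K$ values on $[0,t]$ satisfies
\begin{align}
	\|u-u(\cdot+s)\|^2\le{}&4(K-1)\Big(\frac{|s|}{m'}+C_1\Big)\W(u)\nonumber\\
	&+C_2(1+|s|), \label{eqn:Levels}
\end{align}
where $C_1$ and $C_2$ do not depend on $u$, $s$, or $t$. Put $s=hL$, average over the code, and divide by $4Rt$. Since $L=o(Rt)$ and (\ref{eqn:Crude}) holds,
\begin{equation}
	\label{eqn:Cusp}
	r_R(0)-r_R(h)\le\frac{(K-1)|h|}{m'}\,\frac{\E\W(u)}{\theta Rt}+o(1),
\end{equation}
uniformly for bounded $h$. Together with (\ref{eqn:Truncation}) and (\ref{eqn:Crude}), this proves tightness.

Clipping does not increase the number of values, so (\ref{eqn:Cusp}) also holds for $u_\eta$ and its correlation function. Apply (\ref{eqn:JLower}), let $R\to0$, and then let $\eta\to0$ and $m'\to m$. The result is $r(h)\ge1-(K-1)j_0|h|/m$. Since $r\in L^2$, we have $j_0>0$, and (\ref{eqn:Sum}) gives
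\[
	e_0\ge j_0+\frac{2m}{3(K-1)j_0}\ge\sqrt{\frac{8m}{3(K-1)}} .
\]
This proves (c).
\end{IEEEproof}

Substituting the examples of Section \ref{sec:Diffusion} gives the following.

\begin{corollary}
	\label{cor:Brownian}
	Without drift, on a line or with a spherical receiver,
	\[
		\eps_\infty(R)\sim\tfrac34(12\pi t_0R)^{1/3},\quad
		\eps_2(R)\le(1+o(1))\Big(\frac{72t_0R}{\pi}\Big)^{1/3}\!.
	\]
	With drift toward the receiver on a line,
	\[
		\eps_\infty(R)\sim\tfrac35(3\pi\sigma_\tau R)^{2/3},\qquad\eps_2(R)\sim\sqrt{8mR/3},
	\]
	and $\eps_K(R)$ has order $R^{1/2}$ for each finite $K\ge2$.
\end{corollary}

\section{Discussion and Conclusion}

In the diffusive MMC channel, lost molecules and late molecules have different costs. Loss multiplies the Landauer energy by $1/p$. Random delay leaves the limit unchanged, but in the Brownian examples it makes the limit attainable only as the rate tends to zero.

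The value of additional reservoirs depends on the medium. Without drift, the two coefficients of $(t_0R)^{1/3}$ in Corollary \ref{cor:Brownian} are about $2.515$ and $2.840$, so two reservoirs come asymptotically within 13\% of the least possible excess. With drift, each abrupt change of concentration wastes free energy, and no fixed number of reservoirs attains the best exponent.

We have not found the exact constant for finite $K$ without drift, or for finite $K\ge3$ with drift. The leading terms do not depend on $c$ or $\nu$, but we make no claim that the error terms are uniform in them. Clocked release, species with different delay laws, imperfect detectors, and the work of operating the outlet lie outside the model.

\appendices

\section{Proof of Lemma \ref{lem:Coding}}
\label{app:Coding}

Put $\delta=A+2B+\theta C$. Continuity of translation in $L^2$ gives $A,B\to0$, so $\delta\to0$. Also $C>0$. If $K=\infty$, round $U$ toward zero to a multiple of $\theta^2$. This preserves symmetry and changes $A$, $B$, $C$, and $\E\|U\|^2$ by $O(\theta^2)=o(\delta)$. We may thus assume that $U$ has finitely many values.

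A {\em block} has length $\ell=NL$ and normalized input $u(s)=aU(s/L)$. In this appendix $x$, $y$, and $w$ refer to one block sent alone. Fix $\gamma>0$. By continuity and (\ref{eqn:Local}), we can choose $a$ so that
\begin{equation}
	\label{eqn:Amplitude}
	\E\Gamma(x)=\big(1+(1+\gamma)\delta\big)R\ell,\qquad a^2\sim2R .
\end{equation}
The likelihood ratio of the output on $[0,\ell)$ with respect to $Q$ is
\[
	\Lambda_w=\prod_{s_i\in[0,\ell)}\big(1+w(s_i)\zeta_i/\sqrt\lambda\big).
\]
Let $\bar\Lambda$ be its average over $U$. For small $R$, every factor lies in $[1/2,3/2]$.

{\em Coding.} Form $\lceil e^{Rt}\rceil$ independent codewords, each from $n=t/\ell$ independent blocks. The decoder gives a codeword the score $\sum\log(\Lambda_w/\bar\Lambda)$, with one term for each block, evaluated on the arrivals during that block. For a codeword that was not sent, the exponential of the score has conditional mean one given $Y$. Its score therefore exceeds a threshold $\beta$ with probability at most $e^{-\beta}$.

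For the codeword that was sent, first extend it to a two-sided i.i.d.\ sequence of blocks. Generate the species by comparing the output mole fraction with independent uniform variables attached to the arrivals. The terms of the score are then integrable and form a stationary function of an i.i.d.\ sequence. By the ergodic theorem, their average tends to their mean $\iota$.

Removing the extension changes the output mole fraction at $s\in[0,t)$ by at most $\Pr(\tau>s)$. It thus changes $o(t)$ of the species in expectation, and each change alters the score by a bounded amount. Hence the true score divided by $n$ also tends to $\iota$ in probability. If $\iota>R\ell$, decoding with threshold $\beta=n(\iota+R\ell)/2$ has vanishing error probability.

For each input level, make a reservoir $1+\gamma'$ times as large as its expected consumption, with $\gamma'>0$ arbitrary. Since $U$ has mean zero, $\sum_jn_j(c_j-c)=0$. By the law of large numbers, a codeword overdraws a reservoir with vanishing probability. In that event, send any admissible waveform and count an error. Some deterministic code does as well as the average, and $pG/kT=(1+\gamma')n\E\Gamma(x)$. Therefore $\iota>R\ell$ implies $\eps_K(R)\le(1+\gamma)\delta$. It remains to show that $\iota>R\ell$ for small $R$.

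{\em The mean of $\log\Lambda_w$.} This is a sum over arrivals, so its conditional mean is affine in the true output mole fraction. The other blocks are independent of the present one and have mean zero, so they drop out. By (\ref{eqn:Quadratic}) and (\ref{eqn:JUpper}),
\begin{align}
	\E\log\Lambda_w&=\lambda\,\E\int_0^\ell d(y\|c)\,ds\nonumber\\
	&\ge\E\Gamma(x)-(1+o(1))\E\W(u)-\E\int_\ell^\infty w^2\nonumber\\
	&=\E\Gamma(x)-(1+o(1))(A+2B)R\ell . \label{eqn:FirstMean}
\end{align}

{\em The mean of $\log\bar\Lambda$.} Let $v$ be the normalized output mole fraction on $[0,\ell)$ when the whole two-sided sequence is sent. Its law is symmetric and $|v|=O(a)$. The true likelihood ratio of the output block is $M=\E_v\Lambda_v$. Since $\E_Q\bar\Lambda=1$, Gibbs' inequality gives $\E\log\bar\Lambda\le\E_Q[M\log M]$.

Let $n_a$ be the number of arrivals in the block. Pairing $v$ with $-v$ gives
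\[
	M\ge\E_v\sqrt{\Lambda_v\Lambda_{-v}}\ge q^{-n_a}
\]
for a constant $q\ge1$ with $q=1+O(a^2)$. Taylor's theorem gives $M\log M-M+1\le(M-1)^2/(2\min(M,1))$. The Poisson generating functional gives
\[
	\E_Q[q^{n_a}\Lambda_v\Lambda_{v'}]=\exp\big((q-1)\lambda\ell+q\langle v,v'\rangle\big).
\]
Taking $v'$ to be an independent copy of $v$, we conclude that
\begin{align*}
	\E_Q[M\log M]&\le\tfrac12\E_Q[q^{n_a}(M-1)^2]\\
	&=\tfrac12e^{(q-1)\lambda\ell}\big(\E e^{q\langle v,v'\rangle}-1\big)\\
	&=\tfrac14\E\langle v,v'\rangle^2+o(\theta^2).
\end{align*}
The last step uses $(q-1)\lambda\ell=O(\theta)$, $|\langle v,v'\rangle|=O(\theta)$, and $\E\langle v,v'\rangle=0$.

By Jensen's inequality,
\[
	\E\|v-u\|^2\le\E\|u(\cdot-\tau)-u\|^2+O(a^2)\,\E\min(\tau,\ell)=o(\theta).
\]
So $v$ and $v'$ can be replaced by independent copies of $u$, giving $\E\langle v,v'\rangle^2=a^4L^2NC+o(\theta^2)$. Hence $\E\log\bar\Lambda\le(1+o(1))\theta CR\ell$. Combining this with (\ref{eqn:Amplitude}) and (\ref{eqn:FirstMean}),
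\[
	\iota\ge R\ell+(\gamma-o(1))\delta R\ell>R\ell
\]
for small $R$. Since $\gamma$ is arbitrary, the lemma follows.

\section{Proof of (\ref{eqn:Weak}) and (\ref{eqn:DLower})}
\label{app:Converse}

Tightness of $\mu_R$ and $L\to\infty$ imply
\begin{equation}
	\label{eqn:Close}
	\frac{\E\|u-w\|^2}{2Rt}=\int|1-\E e^{-i\xi\tau/L}|^2\,\mu_R(d\xi)\to0 .
\end{equation}
Both proofs divide time into cells and assign to each cell a statistic $F$ of its arrivals. Disjoint cells are independent under $Q$. The variational inequality for relative entropy therefore gives, for any finite set of cells,
\begin{equation}
	\label{eqn:Variational}
	D\ge\sum_{\text{cells}}\big(\E F-\log\E_Qe^F\big).
\end{equation}

{\em Proof of (\ref{eqn:Weak}).} Fix $\gamma>0$, use cells of length $\ell=\gamma L$, and let $\Pi$ replace a function by its average on each cell. Then
\[
	\|u-\Pi u\|^2\le\frac1{2\ell}\int_{-\ell}^\ell\|u-u(\cdot+s)\|^2ds .
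\]
Since $\Pi$ is a contraction, this and (\ref{eqn:Close}) give
\begin{equation}
	\label{eqn:Averaging}
	\limsup\frac{\E\|u-\Pi w\|^2}{2Rt}\le\int\min(4,\gamma^2\xi^2)\,d\mu .
\end{equation}
The right side tends to zero with $\gamma$.

Put $a=\eta/2$. In each cell let
\[
	H=\sum_i(Z_i-c),\qquad F=a\big(|H|-2a\lambda\ell\big)_+ .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_Qe^{\pm aH}\le e^{a^2\lambda\ell}$. Thus $\E_Qe^F\le1+2e^{-a^2\lambda\ell}$. Given the codeword, $H$ has mean $\lambda\ell(\Pi y-c)$, and $F$ is convex in $H$. Apply Jensen's inequality and (\ref{eqn:Variational}) to the cells meeting $[0,t]$:
\[
	a\lambda\,\E\!\int_0^t\!\big(|\Pi y-c|-\eta\big)_+ds\le D+2\Big(\frac t\ell+2\Big)e^{-a^2\lambda\ell}.
\]
The right side is $o(Rt)$, because $D=O(\theta Rt)$ and $L$ is a positive power of $1/R$. The integrand is at most one, so the same bound holds for its square. Now
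\[
	(|x-c|-\eta)_+\le(|\Pi y-c|-\eta)_++|x-\Pi y| ,
\]
and the left side vanishes outside $[0,t]$. Therefore
\[
	\E\|u-u_\eta\|^2\le o(Rt)+2\E\|u-\Pi w\|^2 .
\]
Letting $\gamma\to0$ in (\ref{eqn:Averaging}) proves the first part of (\ref{eqn:Weak}).

On the set where $|x-c|>2\eta$ we have $|u|\le2|u-u_\eta|$. By (\ref{eqn:Quadratic}), this set contributes $o(Rt)$ to both $\E\|u\|^2$ and $\E\Gamma(x)$. On its complement use (\ref{eqn:Local}), and let $\eta\to0$. With (\ref{eqn:Budget}), this shows that $\E\|u\|^2/(2Rt)\to1$, so $r(0)=1$.

{\em Proof of (\ref{eqn:DLower}).} Fix $N\ge1$, use cells of length $\ell=NL$, and put
\[
	\Theta_N=\int r(h)^2(1-|h|/N)_+\,dh .
\]
In a cell with $n_a$ arrivals, let $F=\theta H$, where now
\[
	H=\frac{\mathbf{1}\{n_a\le2\lambda\ell\}}{\lambda L}\sum_{i\ne j}r\Big(\frac{s_i-s_j}L\Big)\zeta_i\zeta_j .
\]
The cutoff involves only the arrival times, whose law does not depend on the message.

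Under $Q$, the $\zeta_i$ are independent and bounded, with mean zero and variance one. Thus $\E_QH=0$ and $\E_QH^2\le2N\Theta_N$. Given the arrival times, $H$ is a quadratic form with zero diagonal. Since $|r|\le1$, its Frobenius norm, and hence its operator norm, is at most $2N$. The Hanson--Wright inequality \cite{Rudelson13} states that such a form satisfies
\[
	\Pr(|H|>z)\le2\exp\Big[-c'\min\Big(\frac{z^2}{4N^2},\frac z{2N}\Big)\Big]
\]
for all $z>0$, where $c'>0$ depends only on the bound on $|\zeta_i|$. Expanding the exponential, we obtain
\[
	\log\E_Qe^{\theta H}\le\theta^2N\Theta_N+O(\theta^3).
\]
There are $(1+o(1))t/(NL)$ cells meeting $[0,t]$. The sum of these logarithms is therefore at most $\theta Rt(\Theta_N+o(1))$.

Given the codeword and the arrival times, $\zeta_i$ has mean $w(s_i)/\sqrt\lambda$. Summing over the Poisson distribution of $n_a$ gives the exact formula
\[
	\E[F\mid x]=p_L\frac\theta L\iint_{\text{cell}^2}r\Big(\frac{s-s'}L\Big)w(s)w(s')\,ds\,ds',
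\]
where $p_L=\Pr(n_a+2\le2\lambda\ell)\to1$. The sum over cells is a quadratic form in $w$ with operator norm at most $N\theta$. By (\ref{eqn:Close}), replacing $w$ by $u$ changes its expectation by $o(\theta Rt)$, uniformly in the position of the cell boundaries.

Now average over a uniform shift of the boundaries. Two times $s,s'$ share a cell with probability $(1-|s-s'|/\ell)_+$, and $u$ vanishes outside $[0,t]$. The average of $\sum\E F$ is thus
\[
	2\theta Rt\Big[\int r(h)r_R(h)(1-|h|/N)_+\,dh+o(1)\Big],
\]
which is $2\theta Rt(\Theta_N+o(1))$ by bounded convergence. Then (\ref{eqn:Variational}) gives $\liminf D/(\theta Rt)\ge\Theta_N$. Letting $N\to\infty$ proves (\ref{eqn:DLower}).

\section{Proof of (\ref{eqn:Levels})}
\label{app:Levels}

Let $a_1\le\dots\le a_K$ list the values of $u$ on $[0,t]$, with repetitions if there are fewer than $K$. Put $\Omega_j=\{s\in[0,t]:u(s)>a_j\}$ and
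\[
	V(s)=\sum_{j<K}(a_{j+1}-a_j)^2\,\big|\Omega_j\triangle(\Omega_j-s)\big| ,
\]
where $|\cdot|$ is Lebesgue measure. The function $V$ is nonnegative, even, and subadditive.

Let $\tilde u=a_1+\sum_j(a_{j+1}-a_j)\mathbf{1}_{\Omega_j}$, which equals $u$ on $[0,t]$ and $a_1$ elsewhere. The sets $\Omega_j$ are nested, so the terms in any increment of $\tilde u$ have a common sign. This and Cauchy--Schwarz give
\[
	V(s)\le\|\tilde u-\tilde u(\cdot+s)\|^2\le(K-1)V(s).
\]
The increments of $u$ and $\tilde u$ agree unless exactly one endpoint lies in $[0,t]$, and every squared increment is at most $\lambda/\sigma^2$. Hence
\begin{align}
	\|u-u(\cdot+s)\|^2&\le(K-1)V(s)+2\lambda|s|/\sigma^2, \label{eqn:V1}\\
	\E V(\Delta)&\le4\W(u)+2\lambda m/\sigma^2 . \label{eqn:V2}
\end{align}

Choose $s_1$ such that $m_1=\E[|\Delta|\mathbf{1}\{|\Delta|\le s_1\}]\ge m'$. We first bound $V$ on $[-s_1,s_1]$. The density of $\Delta$ is at least some $\gamma>0$ on a set $\Omega$ of finite positive measure. There is $s_0>0$ such that $|\Omega\cap(\Omega+s)|\ge|\Omega|/2$ whenever $|s|\le s_0$. Integrating $V(s)\le V(v)+V(v-s)$ over $v$ in this intersection gives
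\[
	V(s)\le\frac{4}{\gamma|\Omega|}\E V(\Delta),\qquad|s|\le s_0 .
\]
By subadditivity, $V\le C_1\E V(\Delta)$ on $[-s_1,s_1]$, where $C_1$ depends only on the delay law and $m'$.

For any $s$ and any $0<v\le s_1$, dividing $|s|$ by $v$ with remainder now gives
\[
	vV(s)\le|s|V(v)+vC_1\E V(\Delta).
\]
Put $v=|\Delta|$, take the expectation on the event $|\Delta|\le s_1$, and divide by $m_1$. We obtain
\[
	V(s)\le\Big(\frac{|s|}{m'}+C_1\Big)\E V(\Delta).
\]
Together with (\ref{eqn:V1}) and (\ref{eqn:V2}), this proves (\ref{eqn:Levels}).

\end{document}
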